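\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\DPTilt}{\textsc{DPTilt}}

\title{\DPTilt: Private Fine-Tuning of Language Models\\ without Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for differentially private fine-tuning usually avoid a dependence on model size by assuming low-rank structure, and for general nonconvex losses they control only the gradient norm. We show that language modeling needs no such structure. Suppose that a non-private gradient method raises the log-likelihood of the data by $K$ nats per example and tolerates gradient errors of size $\tau$, where $L$ bounds the per-example gradients. Our algorithm \DPTilt{} uses only forward passes and samples from the pretrained model, and returns an $(\eps,\delta)$-private language model with the same improvement from $O\big((L/\tau)^2\sqrt{K\log(1/\delta)}/\eps\big)$ examples. The bound does not involve the number of weights, the Hessian, the number of training steps, the length of the texts, or the distance between the data and the pretrained model. It is optimal up to a constant factor when $K\ge\log(1/\delta)$. The output may be a reweighting of the pretrained model, and the running time is exponential in $KL/\tau$. We prove that both costs are unavoidable, the second for black-box algorithms, unless the sample size grows like the square root of the model size.
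\end{abstract}

\section{Introduction}

Pretrained language models can be fine-tuned under differential privacy (DP) with a modest loss in quality, and larger models often lose less \cite{yu,litramer}. This is at odds with worst-case theory, in which privately optimizing $d$ weights takes about $\sqrt d$ examples \cite{bst}.

The usual explanation is that the loss has low-dimensional structure \cite{song,liwhen,ma}. Zhang et al.~\cite{dpzero} carried this explanation over to training with forward passes. For the problem
\[
\min_{x\in\R^d}\ F_S(x):=\frac1n\sum_{i=1}^n f(x;\xi_i),
\]
their algorithm DPZero releases one noisy scalar per step along a public random direction. If one matrix of effective rank $r$ dominates every Hessian of $F_S$, it reaches squared gradient norm $\tilde O(\sqrt{r\log(1/\delta)}/(n\eps))$.

Two things remain unexplained. A bound on all Hessians is hard to verify for a real network. A small gradient also says little about how the private model compares with the one that ordinary fine-tuning would have produced. This leads to the following question: \emph{Can private fine-tuning reach the loss of non-private fine-tuning, from a number of examples that does not grow with the model, without any structural assumption on the loss or the data?} We answer it as follows.

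\medskip
$\bullet$ If the algorithm must return weights for the given architecture, the answer is no. Matching even one gradient step can take $\Omega(\sqrt d)$ examples (Theorem~\ref{thm:weights} in Section~\ref{sec:weights}).

$\bullet$ If it may return any language model, the answer is yes. \DPTilt{} (Algorithm~\ref{alg}) either reproduces a valid run of the non-private method, or finds a reweighting of the pretrained model that already gains $K$ nats per example (Theorem~\ref{thm:main} in Section~\ref{sec:main}). It therefore matches every gradient method that tolerates small errors, up to a gain of $K$. Its rate has the form of the DPZero rate, with the effective rank replaced by the number of nats that fine-tuning is meant to gain.

$\bullet$ The sample size of \DPTilt{} is optimal up to a constant factor when $K\ge\log(1/\delta)$. The exponent in its running time is also optimal up to a constant factor: a faster black-box algorithm needs $\Omega(\sqrt d)$ examples (Theorems~\ref{thm:samples} and~\ref{thm:time} in Section~\ref{sec:opt}). The dependence of private language modeling on model size is thus a computational phenomenon.

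\subsection{Related Works}

\paragraph{Dimension-independent private optimization.}
Dimension-independent rates are known for generalized linear models \cite{song}, for convex losses with decaying gradient components \cite{liwhen} or small Hessian trace \cite{ma}, and for nonconvex losses of small effective rank \cite{dpzero}. In non-private zeroth-order optimization, the last condition has been relaxed to a pointwise bound on the trace norm \cite{tracenorm}. All of these restrict the landscape. We take from \cite{dpzero,tang} the idea of privatizing a scalar measured along public directions.

\paragraph{Private multiplicative weights.}
The closest earlier work is the mechanism of Hardt and Rothblum \cite{hr}, whose update rule and potential function we use. It answers many queries from about $\sqrt{\log|\X|}$ examples, where $\X$ is the data domain. Ullman \cite{ullman15} applied it to convex minimization. Feldman, Guzm\'an and Vempala \cite{fgv} obtained bounds with only logarithmic dependence on $d$ by reducing gradients to scalar queries. A public prior replaces $\log|\X|$ by a divergence between the data and the prior \cite{liupub}. These analyses run the mechanism until its synthetic distribution imitates the data, so they pay for the whole divergence, which can be of order $d$. Our observation is that for a language model the potential function is the training objective itself. The mechanism can therefore be stopped long before it imitates the data, and its unfinished state is then a good output.

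That a distinguishing feature can be used to raise likelihood is classical \cite{dellapietra}, and it was developed for language models in \cite{agk}. A similar alternative between imitation and distinguishing underlies the dense model theorem \cite{rttv}. Private Evolution \cite{lin} steers samples of a pretrained model with private statistics. We know of no earlier guarantee that matches non-private fine-tuning at a cost governed by the likelihood gained.

\paragraph{Lower bounds.}
Our lower bounds adapt fingerprinting \cite{buv,dssuv} to the log-loss of an arbitrary output model. Splitting the data among many contexts comes from \cite{buv}, and repeating examples to capture $\log(1/\delta)$ comes from \cite{su}. Locking long codewords behind short keys is the traitor-tracing idea of \cite{dnrrv,ullman13}. Menart and Nikolov \cite{menart} bound the number of gradient calls when the oracle itself is private. We require privacy only of the final output.

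\section{Preliminaries}

\paragraph{Notation.}
The norm is Euclidean and logarithms are natural. The map $\mathrm{clip}_a$ projects onto $[-a,a]$. Texts belong to a finite set $\X$ of any size. For a distribution $q$ on $\X$ and a function $h$, we write $qh=\E_{\xi\sim q}h(\xi)$. The letters $c$ and $c_0$ denote a small and a large universal constant.

\subsection{Differential Privacy}

\begin{definition}
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\eps\Pr(\mathcal A(S')\in E)+\delta$ for all events $E$ and all $S,S'\in\X^n$ that differ in one example.
\end{definition}

Iterating the definition shows that datasets differing in $m$ examples satisfy the same inequality with parameters $(m\eps,\ e^{m\eps}\delta/\eps)$. We call this group privacy.

\begin{lemma}[Gaussian composition \cite{bs}]\label{lm:gauss}
Suppose that $m$ adaptively chosen statistics, each of sensitivity at most $s$, are released with independent $\mathcal N(0,\sigma^2)$ noise. Let $\rho=ms^2/(2\sigma^2)$. Then the transcripts on neighboring datasets have KL divergence at most $\rho$, and the release is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
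\end{lemma}

\subsection{Language Models and Non-Private Trainers}

A language model is a distribution on $\X$. An architecture is a family $(p_x)_{x\in\R^d}$ of models with full support, and $p_0:=p_{x_0}$ is the pretrained model. Unless stated otherwise, the loss is $f(x;\xi)=-\log p_x(\xi)$.

\begin{assumption}\label{asp}
For every $\xi\in\X$, the loss $f(\cdot;\xi)$ is $L$-Lipschitz and $\ell$-smooth.
\end{assumption}

We treat two settings together. In the \emph{empirical setting}, $P$ is the empirical distribution of the dataset $S=(\xi_1,\dots,\xi_n)$. In the \emph{sampling setting}, $S$ consists of $n$ independent draws from $P$. Let $F_P(x)=\E_{\xi\sim P}f(x;\xi)$. The \emph{gain} of a language model $q$ is
\begin{equation}\label{eq:gain}
G_P(q):=\E_{\xi\sim P}\log\frac{q(\xi)}{p_0(\xi)}=\KL(P\|p_0)-\KL(P\|q).
\end{equation}
It is the drop in training loss in the first setting and the drop in test loss in the second.

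\begin{definition}
A \emph{trainer} is any rule that, for $t=0,\dots,T-1$, chooses a point $x_t$ from the answers received so far and receives an answer $\hat g_t\in\R^d$. It then outputs weights $x_{\rm out}$. A run is \emph{$\tau$-accurate} if
\[
\frac1T\sum_{t=0}^{T-1}\|\hat g_t-\nabla F_P(x_t)\|^2\le\tau^2 .
\]
The \emph{gain of the trainer}, $\Delta_\tau(P)$, is the infimum of $G_P(p_{x_{\rm out}})$ over its $\tau$-accurate runs.
\end{definition}

Momentum, adaptive step sizes and restarts are all allowed, and a randomized trainer is handled by fixing its seed. Gradient descent always has some tolerance that does not depend on $d$. With step size $\gamma$, each step expands distances by at most $1+\gamma\ell$. A $\tau$-accurate run therefore ends within $\gamma Te^{\gamma\ell T}\tau$ of the exact run, and $\Delta_\tau\ge\Delta_0-L\gamma Te^{\gamma\ell T}\tau$.

\section{Releasing Weights Cannot Avoid the Dimension}\label{sec:weights}

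All our lower bounds concern the simplest possible trainer. A \emph{$K$-learnable instance} consists of a possibly random architecture satisfying Assumption~\ref{asp} and a random distribution $P$, such that one gradient step of a fixed size has $\Delta_\tau(P)\ge K$ with probability at least $0.99$.

\begin{theorem}\label{thm:weights}
Let $K\ge1/c$, $\tau\le cL$, $d\ge K/c$, $n\le c\sqrt d$, $\eps\le1$ and $\delta\le d^{-1/2}$. In the empirical setting there is a $K$-learnable instance with $d$ weights on which every $(\eps,\delta)$-DP algorithm that outputs weights $x$ has $\E\,G_P(p_x)\le K/10$.
\end{theorem}

\begin{remark}\label{rem:weights}
This is the constrained lower bound of \cite{bst} in the form of a language model; a proof is in Appendix~\ref{app:lower}. It covers DP-SGD, DPZero, and any method that trains the given architecture on private synthetic data. In this instance both $\log|\X|$ and $\KL(P\|p_0)$ are of order $d$, so the usual bounds for multiplicative weights also require about $\sqrt d$ examples.
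\end{remark}

\section{\DPTilt: Matching Non-Private Fine-Tuning in Any Dimension}\label{sec:main}

\DPTilt{} runs the trainer on synthetic text from a tilted model $q\propto p_0e^{w}$. It uses the private data only to correct the function $w$. Two ideas make this work.

\paragraph{Bounded scalar probes.}
Let $\partial_uf(x;\xi)=(f(x+\lambda u;\xi)-f(x-\lambda u;\xi))/(2\lambda)$. For independent standard Gaussian directions $U=(u_0,\dots,u_J)$, define
\begin{equation}\label{eq:probe}
\phi_{x,U}(\xi)=\frac\pi2\,\sign\big(\partial_{u_0}f(x;\xi)\big)\,\min\Big\{2L,\ \frac1J\sum_{j=1}^J|\partial_{u_j}f(x;\xi)|\Big\},
\end{equation}
where $J=\lceil2\log(41L/\tau)\rceil$ and $\lambda\le\frac{L}{\ell d}\big(\frac{\tau}{224L}\big)^4$. This is a variant of the clipped finite difference in DPZero. Separating the sign from the magnitude, as in \cite{djw}, bounds it by $C:=\pi L$ with no logarithmic factor. If the real and synthetic gradients at $x$ are $\tau$ apart, then $P\phi-q\phi$ has root mean square $\Omega(\tau)$, whatever the dimension (Lemma~\ref{lm:probe}). We only need the average error along the run, so it suffices to probe at a few random steps.

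\paragraph{Every detected error raises the likelihood.}
Tilting $q$ by a suitable multiple of $\phi$ raises $G_P(q)$ by about $(P\phi-q\phi)^2/C^2$. If the probes find little discrepancy, the trainer has received accurate gradients. If they find a lot, then $q$ has itself gained $K$ nats, and we abandon the trainer and return $q$. About $KL^2/\tau^2$ probes force one of these two outcomes, however far $P$ is from $p_0$.

\begin{algorithm}[t]
\caption{\DPTilt}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, a sampler for $p_0$, a trainer with $T$ steps, tolerance $\tau$, target gain $K$.
\STATE Set $\sigma=\tau/30$, $N=\lceil4KC^2/\sigma^2\rceil$, $R=\lceil N/T\rceil$, $w\equiv0$ and $V=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Receive $x_t$ from the trainer.
\FOR{$s=1,\dots,R$}
\STATE $g_{t,s}\gets\Est\big((\partial_{e_j}f(x_t;\cdot))_{j\le d}\big)$, where $e_1,\dots,e_d$ is the standard basis.
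\STATE Draw $U$, set $\phi=\phi_{x_t,U}$, and toss a coin with heads probability $N/(RT)$.
\IF{the coin shows heads and fewer than $2N$ probes have been made}
\STATE Probe: draw $z\sim\mathcal N(0,\sigma^2)$ and set $y\gets\mathrm{clip}_{2C}\big(\frac1n\sum_i\phi(\xi_i)+z-\Est(\phi)\big)$.
\STATE $w\gets w+y\phi/(2C^2)$ and $V\gets V+y^2$.
\STATE If $V\ge26N\sigma^2$, stop and return the sampler $\hat q$.
\ENDIF
\ENDFOR
\STATE Send $\hat g_t=\frac1R\sum_sg_{t,s}$ to the trainer.
\ENDFOR
\ENSURE The weights $x_{\rm out}$ chosen by the trainer.
\end{algorithmic}
\end{algorithm}

\medskip
Algorithm~\ref{alg} has two subroutines, neither of which touches the data. Let $B=4N\sigma/C$; we will see that $|w|\le B$ at all times.
\begin{itemize}
\item $\Est(h)$ estimates $qh$. It draws fresh texts $\xi'_1,\dots,\xi'_{m_0}$ from $p_0$ and returns $\sum_ie^{w(\xi'_i)}h(\xi'_i)/\sum_ie^{w(\xi'_i)}$. Here $m_0=\lceil(4Ce^{2B}/\sigma)^2(1+\sqrt{2t_0})^2\rceil$ and $t_0=4K+\log(2RT)$.
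\item The sampler $\hat q$ draws $\xi\sim p_0$ and accepts it with probability $e^{w(\xi)-B}$. After $\lceil e^{2B}\rceil$ rejections it outputs a fresh sample of $p_0$. We also write $\hat q$ for its output distribution.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $K\ge1$, $0<\tau\le L$, $0<\eps\le1$ and $0<\delta\le1/e$, and suppose that
\begin{equation}\label{eq:n}
n\ \ge\ c_0\,\frac{L^2}{\tau^2}\cdot\frac{\sqrt{K\log(1/\delta)}}{\eps}.
\end{equation}
Then Algorithm~\ref{alg} is $(\eps,\delta)$-DP. For any loss satisfying Assumption~\ref{asp}, any trainer and any dataset, one of the following holds in the empirical setting with probability at least $1-e^{-2K}$:
\begin{itemize}
\item[(A)] the algorithm returns the output of a $\tau$-accurate run of the trainer;
\item[(B)] the algorithm returns a language model $\hat q$ with $G_P(\hat q)\ge K$.
\end{itemize}
If also $n\ge c_0\sqrt K(L/\tau)^3$, the same holds in the sampling setting, for every $P$, with probability at least $0.99-e^{-2K}$.

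Each private example is used in $O(K(L/\tau)^2\log(eL/\tau))$ forward passes. The number of other forward passes and of samples from $p_0$ is $dT\log(eT)\,e^{O(KL/\tau)}$. One sample from $\hat q$ costs $e^{O(KL/\tau)}$ of them.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For the language modeling loss both outcomes are useful, which gives our main conclusion.

\begin{corollary}\label{cor:match}
Let $f(x;\xi)=-\log p_x(\xi)$. Under the conditions of Theorem~\ref{thm:main}, and with the probability stated there, the returned model $q_{\rm out}\in\{p_{x_{\rm out}},\hat q\}$ satisfies
\[
G_P(q_{\rm out})\ \ge\ \min\{\Delta_\tau(P),\,K\}.
\]
If $\Delta_\tau(P)\ge K$, the mixture $(q_{\rm out}+p_0)/2$ has expected gain at least $0.85K-\log2$.
\end{corollary}

\begin{proof}
The gain is at least $\Delta_\tau(P)$ in case (A) and at least $K$ in case (B). The mixture always has gain at least $\max\{G_P(q_{\rm out}),0\}-\log2$, and $0.99-e^{-2}>0.85$.
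\end{proof}

\begin{remark}
Condition~\eqref{eq:n} contains no $d$, $T$, $\ell$, $|\X|$ or $\KL(P\|p_0)$, even inside a logarithm. On the instance of Theorem~\ref{thm:weights}, with $L/\tau$, $\eps$ and $\delta$ fixed, \DPTilt{} needs $O(\sqrt K)$ examples. At a fixed ratio $L/\tau$, a better pretrained model that has less to gain needs fewer private examples, whatever its size. Table~\ref{tab} summarizes the comparison.
\end{remark}

\begin{table}[ht]
\centering
\caption{What governs the sample size. Accuracy, privacy and logarithmic factors are omitted.}\label{tab}
\begin{tabular}{lllc}
\toprule
Method & Structure assumed & Goal & Examples\\
\midrule
DPZero \cite{dpzero} & effective rank $r$ & small gradient & $\sqrt r$\\
Multiplicative weights \cite{hr,fgv} & none & accurate gradients & $\sqrt{\log|\X|}$\\
\DPTilt{} (Theorem~\ref{thm:main}) & none & match a gain of $K$ & $\sqrt K$\\
\midrule
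Any algorithm (Theorem~\ref{thm:samples}) & none & match a gain of $K$ & $\Omega(\sqrt K)$\\
Weights only (Theorem~\ref{thm:weights}) & none & match a gain of $K$ & $\Omega(\sqrt d)$\\
Few model calls (Theorem~\ref{thm:time}) & none & match a gain of $K$ & $\Omega(\sqrt d)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
For other losses, such as a classification loss, only outcome (A) helps. By \eqref{eq:gain}, outcome (B) is impossible when $K>\KL(P\|p_0)$. In the empirical setting this holds once $K$ exceeds the pretrained cross-entropy $\frac1n\sum_i\log(1/p_0(\xi_i))$. Gradient descent with step $1/\ell$ satisfies
\[
2\ell\big(F_P(x_t)-F_P(x_{t+1})\big)\ge\|\nabla F_P(x_t)\|^2-\|\hat g_t-\nabla F_P(x_t)\|^2 .
\]
Take the smallest $\tau$ allowed by \eqref{eq:n} and $T\ge2\ell(F_P(x_0)-\inf F_P)/\tau^2$. Then in case (A),
\[
\frac1T\sum_t\|\nabla F_P(x_t)\|^2\le2c_0L^2\,\frac{\sqrt{K\log(1/\delta)}}{n\eps}.
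\]
This is the DPZero rate with the cross-entropy in place of the effective rank. Up to logarithms, this special case also follows from the methods of \cite{hr,fgv,liupub}.
\end{remark}

\section{The Sample Size and the Running Time Are Optimal}\label{sec:opt}

The next two bounds hold for algorithms that may output arbitrary language models. Both are proved in Appendix~\ref{app:lower}.

\subsection{No Algorithm Needs Fewer Examples}

\begin{theorem}\label{thm:samples}
Let $K\ge1/c$, $\tau\le cL$, $\eps\le1$ and $0<\delta\le c\eps^2/K$. In either setting, there are a sample size
\[
n\ \ge\ c\,\frac{L^2}{\tau^2}\cdot\frac{\sqrt{K\min\{K,\log(1/\delta)\}}}{\eps}
\]
and a $K$-learnable instance with a convex loss on which every $(\eps,\delta)$-DP algorithm outputs a model $q$ with $\E\,G_P(q)\le K/10$.
\end{theorem}

\begin{remark}
For $K\ge\log(1/\delta)$ this matches \eqref{eq:n} up to a universal constant. In the sampling setting, the additional condition $n\ge c_0\sqrt K(L/\tau)^3$ follows from \eqref{eq:n} when $\eps\le(\tau/L)\sqrt{\log(1/\delta)}$. We do not know whether it is needed for larger $\eps$.
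\end{remark}

\subsection{Faster Algorithms Pay for the Dimension}

A \emph{call} to the architecture evaluates $f(x;\xi)$ or $\nabla f(x;\xi)$ at any $x$ and $\xi$, or draws a text from any $p_x$. A \emph{black-box algorithm with $Q$ calls} makes at most $Q$ calls and outputs a sampler that makes at most $Q$ calls per text. It must be private for each fixed architecture. Its intermediate computations need not be private, and its other computation is unlimited. \DPTilt{} is an algorithm of this kind.

\begin{theorem}\label{thm:time}
Let $K\ge1/c$, $\tau\le cL$, $d\ge K/c$, $n\le c\sqrt d$, $\eps\le1$ and $\delta\le d^{-1/2}$. In the sampling setting there is a $K$-learnable instance with $d$ weights on which every $(\eps,\delta)$-DP black-box algorithm with
\[
1\le Q\le e^{cKL/\tau}/d
\]
calls outputs a model $q$ with $\E\,G_P(q)\le K/10$.
\end{theorem}

\begin{remark}
On the same instance, \DPTilt{} succeeds with $d\,e^{O(KL/\tau)}$ calls once $n$ meets the conditions of Theorem~\ref{thm:main}. So for sample sizes between those conditions and $c\sqrt d$, and for $d\le e^{cKL/(2\tau)}$, the number of calls needed is $e^{\Theta(KL/\tau)}$. An assumption such as low effective rank is therefore needed for efficiency, although it is not needed for a small sample size.
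\end{remark}

\section{Conclusion}

The number of examples needed to match a gradient method privately, in log-likelihood, is determined by the gain of the method and by the gradient accuracy it requires. Model size enters only if we insist on returning weights or on saving computation.

These results describe what is possible in principle. The constants are large, we report no experiments, and the running time is impractical for realistic gains. They also do not cover trainers that depend on nearly exact gradients. The exponential cost comes entirely from sampling $q\propto p_0e^w$, which is the maximizer of $qw-\KL(q\|p_0)$. That is a non-private, KL-regularized reward fine-tuning problem with a public reward. It would be valuable to find conditions on real architectures under which these particular problems can be solved efficiently.

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lm:probe}
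Under Assumption~\ref{asp}, for every $x$ and all distributions $P,q$ on $\X$,
\[
\|\nabla F_P(x)-\nabla F_q(x)\|^2\le2\,\E_U(P\phi_{x,U}-q\phi_{x,U})^2+\tau^2/32 .
\]
\end{lemma}

\begin{proof}
Write $\|h\|_2=(\E h^2)^{1/2}$ for a real random variable $h$. Testing against unit vectors and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:bessel}
\|\E[hu_0]\|\le\|h\|_2 .
\end{equation}
Fix $\xi$ and put $g=\nabla f(x;\xi)$ and $\phi=\phi_{x,U}(\xi)$. We claim that $\|\E[\phi u_0]-g\|\le\tau/16$.

Let $\phi^0$ be the expression \eqref{eq:probe} with each $\partial_{u_j}f$ replaced by $\langle u_j,g\rangle$, and let $A=\frac1J\sum_{j\ge1}|\langle u_j,g\rangle|$. Then $\E A=\sqrt{2/\pi}\,\|g\|\le L$, and $A$ is an $(L/\sqrt J)$-Lipschitz function of $(u_1,\dots,u_J)$. Gaussian concentration gives
\[
\E(A-2L)_+\le L\int_0^\infty e^{-J(1+t)^2/2}\,dt\le Le^{-J/2}.
\]
For $g\ne0$ we have $\E[\sign(\langle u_0,g\rangle)u_0]=\sqrt{2/\pi}\,g/\|g\|$, and $A$ is independent of $u_0$. Hence
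\[
\|\E[\phi^0u_0]-g\|\le\sqrt{\pi/2}\,Le^{-J/2}\le\tau/32 .
\]
This also holds for $g=0$, where $A=\phi^0=0$.

By smoothness, $|\partial_uf-\langle u,g\rangle|\le\ell\lambda\|u\|^2/2$. This error has $\|\cdot\|_2$-norm at most $\chi:=\ell\lambda d\le L$. Let $E$ be the event that $\partial_{u_0}f$ and $\langle u_0,g\rangle$ have different signs. For $g\neq0$ and $t=\sqrt{\chi\|g\|}$,
\[
\Pr(E)\le\Pr(|\langle u_0,g\rangle|\le t)+\Pr(|\partial_{u_0}f-\langle u_0,g\rangle|\ge t)\le\frac t{\|g\|}+\frac\chi t=2\sqrt{\chi/\|g\|}.
\]
Since $\E A^2\le\|g\|^2$ and $A$ is independent of $E$, we get $\|A1_E\|_2^2\le2\chi^{1/2}L^{3/2}$. Therefore
\[
\|\phi-\phi^0\|_2\le\frac\pi2\big(\chi+2\|A1_E\|_2\big)\le7L(\chi/L)^{1/4}\le\tau/32 .
\]
Together with \eqref{eq:bessel}, this proves the claim.

Average the claim over $P$ and over $q$, and apply \eqref{eq:bessel} again. This gives $\|\nabla F_P(x)-\nabla F_q(x)\|\le\|P\phi_{x,U}-q\phi_{x,U}\|_2+\tau/8$. Squaring completes the proof.
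\end{proof}

\begin{lemma}\label{lm:tilt}
Let $|\phi|\le C$, $y\in\R$ and $q'\propto q\exp(y\phi/(2C^2))$. Put $\zeta=y-(P\phi-q\phi)$. Then
\[
G_P(q')-G_P(q)\ge\frac{y^2/2-\zeta^2}{2C^2}.
\]
\end{lemma}

\begin{proof}
Let $\eta=1/(2C^2)$. The left side equals $\eta y(P\phi-q\phi)-\log\E_qe^{\eta y(\phi-q\phi)}$. By Hoeffding's lemma, the logarithm is at most $\eta^2y^2C^2/2=\eta y^2/4$. So the left side is at least $\eta(\frac34y^2-y\zeta)$. Finally, $y\zeta\le y^2/4+\zeta^2$.
\end{proof}

The lower bounds use a \emph{random code} with $H$ rows and $D$ columns. Draw $\theta$ uniformly from $[-1,1]^D$. Given $\theta$, draw rows $b_1,\dots,b_H\in\{\pm1\}^D$ with independent entries and $\E[b_{il}\mid\theta]=\theta_l$. The squared coordinates of the mean row $\mu$ are independent, lie in $[0,1]$, and have expectation at least $1/3$. By Hoeffding's inequality,
\begin{equation}\label{eq:mu}
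\Pr(\|\mu\|^2\ge D/4)\ge1-e^{-D/72}.
\end{equation}

\begin{lemma}\label{lm:trace}
Let $Y$ be independent of $\theta$ given the code $b$. Suppose that for each $i$ there is a random variable $Y_i$, independent of $b_i$ given $\theta$ and the other rows, such that for all events $E$,
\begin{equation}\label{eq:hide}
\Pr((Y,\theta,b)\in E)\le e^{\eps_i}\Pr((Y_i,\theta,b)\in E)+\delta_i .
\end{equation}
Fix a row $i_0$, and let each $a_l\in[-1,1]$ be a function of $Y$ and $b_{i_0,1},\dots,b_{i_0,l-1}$. Then
\[
\E\sum_{l=1}^Da_lb_{i_0l}\le3\sum_{i=1}^H\Big(\sqrt{D(1+\eps_i)}+D\delta_i\Big).
\]
\end{lemma}

\begin{proof}
Let $Z_i=\sum_la_l(b_{il}-\theta_l)$. Under the uniform prior, $\E[\theta_l\mid b,Y]=\sum_ib_{il}/(H+2)$. It follows that $\E[\sum_i(b_{il}-\theta_l)\mid b,Y]=2\E[\theta_l\mid b,Y]$. Since $a_l$ is a function of $(b,Y)$,
\[
\E\sum_la_lb_{i_0l}=\E Z_{i_0}+\E\sum_la_l\theta_l=\E Z_{i_0}+\frac12\sum_i\E Z_i .
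\]
Replace $Y$ by $Y_i$ in the definition of $Z_i$, and condition on $Y_i$, $\theta$ and the rows other than $i$. The result is a sum of $D$ martingale differences, each confined to an interval of length at most $2$. This includes the case $i=i_0$. The Azuma--Hoeffding inequality and \eqref{eq:hide} give $\Pr(Z_i>t)\le e^{\eps_i-t^2/(2D)}+\delta_i$. As $Z_i\le2D$, integration yields
\[
\E Z_i\le\sqrt{2D\eps_i}+\sqrt{\pi D/2}+2D\delta_i\le2\Big(\sqrt{D(1+\eps_i)}+D\delta_i\Big).\qedhere
\]
\end{proof}

\section{Analysis of \DPTilt{} (Theorem~\ref{thm:main})}\label{app:main}

We use throughout that $4KC^2\le N\sigma^2\le5KC^2$ and $C/\sigma=30\pi L/\tau$.

\paragraph{Privacy guarantee.}
The data enter only through at most $2N$ adaptively chosen means, each of sensitivity at most $2C/n$. After an early stop we may pad with constant queries. Lemma~\ref{lm:gauss} applies with
\begin{equation}\label{eq:rho}
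\rho=\frac{4NC^2}{n^2\sigma^2}\le\frac{20K}{n^2}\Big(\frac C\sigma\Big)^4 .
\end{equation}
For large $c_0$, condition \eqref{eq:n} gives $\rho\le\eps^2/(9\log(1/\delta))$, so the transcript is $(\eps,\delta)$-DP. Both possible outputs are computed from the transcript and from randomness that is independent of $S$.

\paragraph{Number of forward passes.}
Because $|y|\le2C$, we always have $V\le26N\sigma^2+4C^2\le27N\sigma^2$. By Cauchy--Schwarz,
\[
|w|\le\frac{\sqrt{2NV}}{2C}\le\frac{4N\sigma}C=B=O(KL/\tau).
\]
Evaluating all probes on one text takes at most $4N(J+1)$ forward passes. This bounds both the work per private example and the cost of evaluating $w$. There are at most $2RT\le2(N+T)$ calls to $\Est$. Each uses $m_0$ texts, and each text takes $O(d+NJ)$ forward passes. Since $N$, $J$ and $C/\sigma$ are $e^{O(KL/\tau)}$, the stated counts follow.

Each trial of the sampler accepts with probability at least $e^{-2B}$, and an accepted text has law $q$. Hence $\hat q\ge(1-1/e)q$ pointwise, and
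\begin{equation}\label{eq:sampler}
G_P(\hat q)\ge G_P(q)-1 .
\end{equation}

\paragraph{Utility guarantee.}
Call each pair $(t,s)$ a slot. Let $q_{t,s}\propto p_0e^w$ be the tilted model at the start of the slot, and define
\[
e_{t,s}=P\phi-q_{t,s}\phi,\qquad v_{t,s}=\E_Ue_{t,s}^2 .
\]
Then $|e_{t,s}|\le2C$, and $v_{t,s}$ is determined before the directions and the coin of the slot are drawn. We index the probes actually made by $j$ and write $\phi_j,e_j,y_j,z_j$ for their quantities. Let $W_j=\frac1n\sum_i\phi_j(\xi_i)-P\phi_j$. Five events control the run.

\emph{(i) At most $2N$ of the $RT$ coins show heads.} This fails with probability at most $e^{-N/3}$ by the Chernoff bound.

\emph{(ii) $\sum_jz_j^2\le4N\sigma^2$.} Draw $2N$ noise values in advance. The chi-square tail bound gives failure probability at most $(2/e)^N$.

\emph{(iii) Every call $\Est(h)$ is within $\sigma/2$ of $qh$.} The vector of coordinate differences is within $\ell\lambda\sqrt d/2\le\tau/8$ of the gradient, so $\|h\|\le C$ in every call. The error of a call equals
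\[
\frac{m_0^{-1}\sum_ie^{w(\xi'_i)}(h(\xi'_i)-qh)}{m_0^{-1}\sum_ie^{w(\xi'_i)}} .
\]
The denominator is at least $e^{-B}$. Given the past, the numerator is an average of independent centered vectors of norm at most $2Ce^B$. By McDiarmid's inequality, its norm exceeds $2Ce^B(1+\sqrt{2t_0})/\sqrt{m_0}$ with probability at most $e^{-t_0}$. A union bound over the calls shows that (iii) fails with probability at most $e^{-4K}$. On (iii) we have $\|g_{t,s}-\nabla F_{q_{t,s}}(x_t)\|\le\tau/4$.

\emph{(iv) Over the slots that are executed,}
\begin{equation}\label{eq:mart}
\frac{N}{2RT}\sum_{t,s}v_{t,s}\le\sum_{(t,s):\ \rm heads}e_{t,s}^2+16KC^2 .
\end{equation}
Let $X_{t,s}=1_{\rm heads}\,e_{t,s}^2/(4C^2)\in[0,1]$. Its conditional mean given the past is $\bar X_{t,s}=Nv_{t,s}/(4C^2RT)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the running product of $\exp(\bar X_{t,s}/2-X_{t,s})$ is a supermartingale. By Markov's inequality, \eqref{eq:mart} fails with probability at most $e^{-4K}$.

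\emph{(v) $\sum_jW_j^2\le N\sigma^2/2$.} In the empirical setting every $W_j$ is zero. In the sampling setting we use the mutual information argument of \cite{rz,bs,fs}. Let $Y$ be the transcript together with the coins, directions and synthetic texts. By independence of the examples, convexity of the KL divergence and Lemma~\ref{lm:gauss},
\[
I(S;Y)\le\sum_iI\big(\xi_i;Y\mid(\xi_{i'})_{i'\ne i}\big)\le n\rho .
\]
Each $\phi_j$ is a function of $Y$, where we set $\phi_j=0$ if probe $j$ is not made. If $Y$ were independent of $S$, then $W_j$ would be sub-Gaussian with variance proxy $C^2/n$, so that $\E\exp(nW_j^2/(4C^2))\le\sqrt2$. The Donsker--Varadhan inequality therefore gives $\E W_j^2\le4C^2\rho+2C^2/n$. By Markov's inequality, (v) fails with probability at most $(C/\sigma)^2(16\rho+8/n)$. By \eqref{eq:rho}, this is at most $0.01$ when $n\ge c_0\sqrt K(L/\tau)^3$.

Since $N\ge14K$, events (i)--(iv) fail with total probability at most $4e^{-4K}\le e^{-2K}$. Assume from now on that all five events hold. Put $\zeta_j=y_j-e_j$. Clipping can only decrease $|\zeta_j|$, because $|e_j|\le2C$. The triangle inequality together with (ii), (iii) and (v) gives
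\begin{equation}\label{eq:zeta}
\sum_j\zeta_j^2\le\Big(2+\frac1{\sqrt2}+\frac1{\sqrt2}\Big)^2N\sigma^2\le12N\sigma^2 .
\end{equation}

Suppose that the algorithm stops with $V\ge26N\sigma^2$. Summing Lemma~\ref{lm:tilt} over the probes, starting from $G_P(p_0)=0$, gives
\[
G_P(q)\ge\frac{13N\sigma^2-12N\sigma^2}{2C^2}\ge2K .
\]
By \eqref{eq:sampler}, outcome (B) holds.

Otherwise all $RT$ slots are executed and $V<26N\sigma^2$. By \eqref{eq:zeta}, $\sum_je_j^2\le2V+2\sum_j\zeta_j^2\le76N\sigma^2$. By (i), every slot with heads was probed. Since $16KC^2\le4N\sigma^2$, inequality \eqref{eq:mart} gives $\frac1{RT}\sum v_{t,s}\le160\sigma^2$. Convexity of the squared norm, event (iii) and Lemma~\ref{lm:probe} now yield
\begin{align*}
\frac1T\sum_t\|\hat g_t-\nabla F_P(x_t)\|^2
&\le\frac{\tau^2}8+\frac2{RT}\sum_{t,s}\|\nabla F_{q_{t,s}}(x_t)-\nabla F_P(x_t)\|^2\\
&\le\frac{\tau^2}8+640\sigma^2+\frac{\tau^2}{16}\ \le\ \tau^2 .
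\end{align*}
So outcome (A) holds. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

By rescaling the weights we take $L=1$. We set $x_0=0$ and $k=\lceil16K\rceil\le17K$. A \emph{bit with logit $h$} takes the value $v\in\{\pm1\}$ with probability $e^{hv}/(2\cosh h)$. Its loss has derivative $\tanh h-v\in[-2,2]$ in $h$. Its gain over a fair bit is $hv-\log\cosh h$, which lies between $hv-h^2/2$ and $hv$. All logits below have bounded first and second derivatives in $x$, so all losses are smooth. In each proof $c$ is small enough for the event in \eqref{eq:mu}, with $D=d$, to have probability at least $0.99$.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Under $p_x$, a text consists of $d$ independent bits with logits
\[
h_l=\frac kd\tanh\Big(\frac{\sqrt d\,x_l}{2k}\Big).
\]
Since $|\partial h_l/\partial x_l|\le1/(2\sqrt d)$, the loss is $1$-Lipschitz. Let $S$ be a random code with $n$ rows, $d$ columns and mean row $\mu$. Then $\nabla F_P(0)=-\mu/(2\sqrt d)$.

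The step $x=-4k\hat g$ gives $h=(k/d)\tanh\hat\mu$, where $\hat\mu=-2\sqrt d\,\hat g$ satisfies $\|\hat\mu-\mu\|\le2\tau\sqrt d$. On $[-1,1]$ we have $u\tanh u\ge\frac34u^2$. So when $\|\mu\|^2\ge d/4$, $\tau\le1/32$ and $d\ge8k$,
\[
G_P(p_x)\ge\frac kd\Big(\frac{3d}{16}-2\tau d\Big)-\frac{k^2}{2d}\ge\frac k{16}\ge K .
\]
For any weights, $G_P(p_x)\le(k/d)\langle a,\mu\rangle$ with $a=(d/k)h\in[-1,1]^d$. Apply Lemma~\ref{lm:trace}, taking $Y_i$ to be the output when example $i$ is replaced by a fixed text, and average over $i_0$. This gives
\[
\E\,G_P(p_x)\le\frac kd\cdot3n\big(\sqrt{2d}+d\delta\big)\le\frac{8kn}{\sqrt d}\le\frac K{10}.\qedhere
\]
\end{proof}

The other two proofs use the \emph{table model} with $M$ contexts and $d=Mk$ weights. A text is a uniform context $j\in[M]$ followed by $k$ independent bits $v_1,\dots,v_k$ with logits $h_{jl}=x_{jl}/(2\sqrt k)$. Its loss is convex and $1$-Lipschitz. Suppose that under $P$ the context is uniform and the conditional means of the bits form the vector $\mu\in[-1,1]^{d}$. Then
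\begin{equation}\label{eq:table}
\nabla F_P(0)=-\frac{\mu}{2M\sqrt k},\qquad G_P(p_x)\ge\frac{\|\mu\|^2-\|h-\mu\|^2}{2M}.
\end{equation}
For an arbitrary model $q$ on these texts, let $a_l$ be the conditional mean of $v_l$ under $q$, given the context and the earlier bits. Set $a_l=0$ where it is undefined. The context contributes $\frac1M\sum_j\log(Mq(j))\le0$ to the gain, so
\begin{equation}\label{eq:any}
G_P(q)\le\E_P\sum_l\log(1+a_lv_l)\le\E_P\sum_la_lv_l .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Set
\[
M=\Big\lfloor\frac1{32\tau^2}\Big\rfloor,\quad \Lambda=\min\Big\{\frac{\log(1/\delta)}4,\frac K{10^6}\Big\},\quad H=\Big\lfloor\frac{\sqrt{K/\Lambda}}{10^3}\Big\rfloor,\quad m=\Big\lfloor\frac\Lambda\eps\Big\rfloor .
\]
For small $c$ all four numbers are at least $1$, and $n=MHm$ has the stated size. Use the table model, and draw an independent random code with $H$ rows and $k$ columns for each context. Let $P$ be uniform over the $MH$ pairs of a context and one of its rows. In the empirical setting, $S$ lists each pair $m$ times.

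The step $x=-4Mk\hat g$ gives $\|h-\mu\|\le2M\sqrt k\,\tau$. The bound \eqref{eq:mu} applies to the $Mk$ independent columns together. On that event, \eqref{eq:table} shows that the gain is at least $k(1/8-2M\tau^2)\ge k/16\ge K$.

Now consider a private algorithm. Fix a context, and condition on which context and row each example comes from. Suppose that row $i$ of the fixed context is used $m_i$ times. In both settings,
\[
\E m_i=m,\qquad \E e^{m_i\eps}\le e^{m(e^\eps-1)}\le e^{2\Lambda}\le\delta^{-1/2}.
\]
Let $Y_i$ be the output when those $m_i$ examples are replaced by a fixed text. By group privacy, \eqref{eq:hide} holds with $\eps_i=m_i\eps$ and $\delta_i=e^{m_i\eps}\delta/\eps$. Here $\E\eps_i\le\Lambda$ and $\E\delta_i\le\sqrt\delta/\eps\le k^{-1/2}$. Apply Lemma~\ref{lm:trace} with $D=k$ to each row of each context, and remove the conditioning by Jensen's inequality. By \eqref{eq:any},
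\[
\E\,G_P(q)\le3H\big(\sqrt{2k\Lambda}+\sqrt k\big)\le30H\sqrt{K\Lambda}\le K/10.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We may take $\eps=1$. By leaving at most half of the weights unused, we may assume that $d=Mk$ for an integer $M$. Put $\beta=8\tau\le1/4$ and $\kappa=\lfloor K/(200\tau)\rfloor$. For small $c$, the hypothesis on $Q$ implies
\begin{equation}\label{eq:Q}
2^{k+1}Q\,2^{-\kappa}\le d^{-1/2},\qquad \log n\le cK/\tau .
\end{equation}

\emph{The instance.} Draw a random code with $n$ rows, $d$ columns and mean row $\mu$. Independently draw uniform keys $\omega_1,\dots,\omega_n\in\{0,1\}^\kappa$. Define a dictionary by $\mathcal D(i,\omega_i)=b_i/\sqrt d$ and $\mathcal D(i,\omega)=0$ for $\omega\ne\omega_i$.

With probability $1/2$, the model $p_x$ emits a \emph{table text} from the table model. Otherwise it emits a \emph{key text}, which is a uniform pair $(i,\omega)$ followed by one bit with logit $\frac12\tanh\langle\mathcal D(i,\omega),x\rangle$. The loss is $1$-Lipschitz. Each call can be answered with one dictionary lookup, so we let the algorithm and its sampler make $Q$ lookups each.

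To draw from $P$, choose a uniform row $i$. With probability $\beta$, emit the key text $(i,\omega_i,+1)$. Otherwise emit a uniform context $j$ followed by the $j$th block of $k$ bits of $b_i$. Let $P'$ be the law of this second kind of text.

\emph{One gradient step succeeds.} We have $\nabla F_P(0)=-\gamma\mu$, where $\gamma=\frac{\beta}{2\sqrt d}+\frac{1-\beta}{2M\sqrt k}$. The step $x=-2\sqrt k\,\hat g/\gamma$ gives table logits with $\|h-\mu\|\le\tau/\gamma\le\sqrt d/4$. A key text has gain at least $-1$. So when $\|\mu\|^2\ge d/4$, \eqref{eq:table} gives
\[
G_P(p_x)\ge(1-\beta)\frac{3k}{32}-\beta\ge\frac k{16}\ge K .
\]

\emph{Each row is hidden.} Let $Y$ be the description of the sampler that the algorithm outputs. Condition on the row index, kind and table context of each example. Suppose that $m_i$ examples come from row $i$. Before conditioning, $m_i$ is binomial with $\E m_i=1$ and $\E e^{m_i}\le e^{e-1}\le6$.

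Let $Y_i$ be the output when those $m_i$ examples are replaced by a fixed text and $\mathcal D(i,\omega_i)$ is set to zero. Then $Y_i$ is independent of $\omega_i$. It is also independent of $b_i$ given $\theta$ and the other rows. Restoring the dictionary entry changes this run only if the run looks up $(i,\omega_i)$, which has probability at most $Q2^{-\kappa}$. Combine this with group privacy for the true dictionary. We obtain \eqref{eq:hide}, also for events that involve the keys, with
\[
\eps_i=m_i,\qquad\delta_i=e^{m_i}(\delta+Q2^{-\kappa}),\qquad\E\delta_i\le12/\sqrt d .
\]

\emph{The sampler rarely uses the dictionary.} Let $q$ be the law of the sampler with the true dictionary. Let $q^0$ be its law with the all-zero dictionary, which is a function of $Y$ alone. Let $\eta_i$ be the probability that the latter run looks up $(i,\omega_i)$. Coupling the two runs gives $q\le q^0+\nu$ for a measure $\nu$ of total mass at most $\sum_i\eta_i$. With $\bar q=(q^0+p_0)/2$, it follows that $q\le2\bar q\,(1+\nu/p_0)$. Since $P'\le2^{k+1}p_0$, Jensen's inequality and the subadditivity of $u\mapsto\log(1+u)$ give
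\begin{equation}\label{eq:leak}
G_{P'}(q)\le\log2+G_{P'}(\bar q)+\sum_i\log(1+2^{k+1}\eta_i).
\end{equation}
The $i$th summand is a function of $(Y,\omega_i)$ with values in $[0,k+1]$. With $Y_i$ in place of $Y$, its expectation is at most $2^{k+1}Q2^{-\kappa}\le d^{-1/2}$. Integrating \eqref{eq:hide} over its level sets, and removing the conditioning, bounds its true expectation by $(6+12(k+1))/\sqrt d\le30k/\sqrt d$.

\emph{Bounding the gain.} Conditioning $\bar q$ and $p_0$ on table texts lowers the gain by at most $\log2$. We can then apply \eqref{eq:any}. The next-bit means of $\bar q$, taken across all $M$ blocks of a row, have the form required in Lemma~\ref{lm:trace} with $D=d$ and $H=n$. Therefore
\[
\E\,G_{P'}(\bar q)\le\log2+\frac{3n(\sqrt{2d}+12\sqrt d)}M\le\log2+\frac{41kn}{\sqrt d}.
\]
The gain on a key text is at most $\log(1/p_0(\xi))=\log(4n2^\kappa)$. Combining this with \eqref{eq:Q} and \eqref{eq:leak},
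\[
\E\,G_P(q)\le\beta\log(4n2^\kappa)+2\log2+\frac{71kn}{\sqrt d}\le0.03K+8cK+2+\frac{71kn}{\sqrt d}.
\]
For small $c$ this is at most $K/10$.
\end{proof}

\end{document}
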